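# The exact cost of quadratic convergence in zeroth-order federated learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm FedZeN of Maritan, Dey and Schenato minimizes a strongly convex federated objective from function values. It converges quadratically with high probability and up to a finite-difference error, provided that clients evaluate and transmit an unspecified, growing number of real values per round. We determine exactly what quadratic convergence costs. In dimension $d$ it is possible if and only if, in each round, every client may evaluate its loss at $(d+1)(d+2)/2$ points and upload $d(d+5)/4$ words, where a word has the precision of the current iterate. With one evaluation fewer, the order is at most $\sqrt3$. With fewer words $w$, the best order is the solution $\rho>1$ of
$$\frac{d(d+1)}2\,\frac{(\rho-1)^2}{\rho}+d(\rho-1)=w .$$
This order is attained by a deterministic method that converges globally and has no error floor. The lower bounds hold for randomized protocols in every dimension. The communication bound rests on a new entropy inequality for the minimizer of a sum of two random quadratics.

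## I. Introduction

In federated learning, several clients minimize the average of their losses by exchanging messages with a server. When the losses are black boxes, each round consumes two resources: function evaluations and uplink bits. Newton-type methods need few rounds but use much of both. We ask how much they must use.

FedZeN [1] brought Hessian estimation to this setting. Its main result [1, Theorem 3] is the local bound
$$\|x_{k+1}-x^\star\|\le C\|x_k-x^\star\|^2+O(\mu^2),$$
where $\mu$ is the finite-difference step. The bound holds with high probability under an assumption on the Hessian estimator, which is studied further in [2]. Each client makes $2r+1$ evaluations and sends $d+r$ real numbers. The number $r$ of directions required by the guarantee grows as the iterates converge.

Centralized derivative-free Newton methods with shrinking difference steps are classical [3]. Among distributed methods with exact derivatives, FedNL [4], SHED [5] and the recent method [6] converge superlinearly with compressed Hessians. C2EDEN [7] sends $2d$ reals per round and guarantees the order $(1+d)^{1/(2d)}=1+\Theta(\log d/d)$. Newton methods with quantized Hessians are studied in [8], [9].

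On the side of lower bounds, $\Omega(d\log(1/\epsilon))$ bits are needed in total to reach accuracy $\epsilon$ [10], with extensions in [11], [12]. This does not limit the order of convergence. Arjevani and Shamir [13] prove an $\Omega(d^2)$ bound for one round, and ask for multi-round bounds without structural assumptions on the algorithm. Recent lower bounds for exact function values [14] concern the total number of evaluations for objectives with Lipschitz gradient. To our knowledge, the exact per-round cost of a given order has not been determined.

**Contributions.**

*(i)* We give a deterministic method that converges quadratically to the exact minimizer with $(d+1)(d+2)/2$ evaluations and $d(d+5)/4$ words per round (Theorem 3). This removes from [1, Theorem 3] the estimator assumption, the failure probability, the error floor and the growing number of directions.

*(ii)* We prove that neither number can be lowered, and we find the optimal order for every smaller number of words (Theorem 6). With $d$ words, the size of one gradient, it is $1+(\sqrt2+o(1))/\sqrt d$. This exceeds the order in [7] with half as many numbers sent, at the price of more local computation.

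*(iii)* We prove a non-asymptotic lower bound for arbitrary multi-round protocols, in which the bits of every round have their exact weight (Theorem 4). It gives a bound of the kind requested in [13] in the high-accuracy regime.

**Notation.** Logarithms are in base 2, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $h$ for differential entropy and $I$ for mutual information. Symmetric matrices are identified with their upper triangles. Throughout,
$$D=\frac{d(d+1)}2,\qquad P=D+d+1=\frac{(d+1)(d+2)}2,\qquad q=\frac D{D+d}=\frac{d+1}{d+3},$$
$$W(\rho)=D\frac{(\rho-1)^2}{\rho}+d(\rho-1)=(D+d)\frac{(\rho-1)(\rho-q)}{\rho}.$$
The function $W$ increases from $0$ to $\infty$ on $[1,\infty)$, and $W(2)=d(d+5)/4$.

## II. Problem Formulation

Client $i\in\{1,\dots,n\}$ holds a loss $f_i:\mathbb R^d\to\mathbb R$. The goal is the minimizer $x^\star$ of $f=\frac1n\sum_if_i$. As in [1], only the average has to be regular.

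**Assumption 1.** The function $f$ is twice differentiable, $mI_d\preceq\nabla^2f\preceq L_1I_d$ with $m>0$, and $\nabla^2f$ is $L_2$-Lipschitz. The initial point satisfies $\|x_1-x^\star\|\le r_1$. These constants are known, and $\kappa=L_1/m$.

Round $k$ of a *protocol* runs as follows.

1. The server broadcasts an arbitrary message.
2. Each client chooses a batch of at most $N$ points and then obtains the exact values of its loss there.
3. Each client uploads $B_k$ bits, where the sequence $(B_k)$ is fixed in advance.
4. The server outputs $x_{k+1}$.

Memory, computation and shared randomness are unrestricted, and all maps are measurable.

**Definition 1.** Suppose that there are numbers $a_k\ge0$ and $p>0$ such that, for every instance and every $k$,
$$\mathbb P\big(\|x_k-x^\star\|\le2^{-a_k}r_1\big)\ge p .$$
If $B_k\le wa_k+\bar B$ for a constant $\bar B$ independent of $k$, we speak of an *$(N,w)$-protocol of order* $\limsup_ka_k^{1/k}$.

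This is the usual R-order of the guaranteed error. One coordinate of $x_k$ has $a_k$ significant bits, so $w$ counts numbers sent at the working precision. The content of a message is arbitrary.

## III. Zeroth-order Oracles

### A. Derivative estimators

Let $e_1,\dots,e_d$ be the canonical basis. For a point $x$ and a step $\mu>0$, define
$$c_j=\frac{f(x+\mu e_j)-f(x-\mu e_j)}{2\mu},\qquad b_{jj}=\frac{f(x+\mu e_j)-2f(x)+f(x-\mu e_j)}{\mu^2},$$
$$b_{jl}=\frac{f(x+\mu e_j+\mu e_l)-f(x+\mu e_j)-f(x+\mu e_l)+f(x)}{\mu^2}\qquad(j<l).$$
These standard formulas use $P$ points. Each is the average of the same expression for the $f_i$.

**Lemma 1 (Error of the estimators).** *We have $|c_j-\partial_jf(x)|\le\min\{L_1\mu/2,\,L_2\mu^2/6\}$ and $|b_{jl}-\partial_j\partial_lf(x)|\le L_2\mu$.*

*Proof.* The formulas are exact on quadratics. The first and second order Taylor remainders at $x+u$ are at most $L_1\|u\|^2/2$ and $L_2\|u\|^3/6$. Substitute these bounds, noting that $(2\sqrt2+2)/6<1$. ∎

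### B. Averaging with finitely many bits

The server will be able to predict an average, although it knows nothing about the individual terms. Modular coding exploits this. The idea goes back to Körner and Marton [15], and related quantizers appear in [8], [16].

**Lemma 2 (Modular averaging).** *Let the clients hold reals $\xi_1,\dots,\xi_n$ with mean $\bar\xi$. Suppose that the server knows $\hat\xi$ with $|\bar\xi-\hat\xi|\le\Delta$, and let $0<s\le\Delta$. With at most $\log(\Delta/s)+\log n+3$ bits from each client, the server finds $\bar\xi$ within $s/2$.*

*Proof.* Let $M$ be the least power of two exceeding $3n\Delta/s$. Client $i$ rounds $\xi_i/s$ to a nearest integer and sends its residue modulo $M$. The sum $\Sigma$ of these integers is within $n\Delta/s+n/2<M/2$ of $n\hat\xi/s$, so its residue determines it. The server returns $s\Sigma/n$. ∎

We denote this procedure by $\mathrm{Avg}(\hat\xi,\Delta,s)$.

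## IV. Federated Hessian Refinement

The method maintains a bound $r_k$ on the distance to $x^\star$. The server keeps its Hessian estimate between rounds, as in [1], [4], [8], and the clients supply only the missing digits. A Newton iteration has a *gain* $\gamma_k>0$, which is the number of bits of accuracy it adds.

**Algorithm 1.** At iteration $k$ the server broadcasts $x_k$, and the clients form their finite differences at $x_k$.

*Gradient iterations* ($k<k_0$). Use $\mu=r_k/(2\kappa d)$.

1. Obtain $g_k$ from the $c_j$ by $\mathrm{Avg}(0,\,2L_1r_k,\,mr_k/(2d))$.
2. Set $x_{k+1}=x_k-g_k/L_1$ and $r_{k+1}=(1-\frac1{2\kappa})r_k$.

*Newton iterations* ($k\ge k_0$). Use $\mu=r_k/d$ and $\eta_k=2^{-\gamma_k}m/16$.

1. Obtain $g_k$ from the $c_j$ by $\mathrm{Avg}(0,\,2L_1r_k,\,\eta_kr_k/d)$.
2. Obtain the symmetric matrix $H_k$ from the $b_{jl}$ by $\mathrm{Avg}((H_{k-1})_{jl},\,5\eta_{k-1},\,\eta_k/d)$. For $k=k_0$, use $\mathrm{Avg}(0,\,2L_1,\,\eta_k/d)$ instead.
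3. Set $x_{k+1}=x_k-H_k^{-1}g_k$ and $r_{k+1}=2^{-\gamma_k}r_k$.

The algorithm is deterministic and makes at most $P$ evaluations per client and round. It needs no similarity between the clients.

## V. Convergence Analysis

Put $\lambda=\log(256\kappa dn)$. We begin with the global phase.

**Theorem 1 (Global linear convergence).** *For $k\le k_0$ we have $\|x_k-x^\star\|\le r_k=(1-\frac1{2\kappa})^{k-1}r_1$. Each gradient iteration uses at most $d\lambda$ bits per client.*

*Proof.* Suppose that $\|x_k-x^\star\|\le r_k$. Then $|c_j|\le2L_1r_k$, so Lemma 2 applies, with at most $\log(32\kappa dn)$ bits per entry. By Lemmas 1 and 2, $\|g_k-\nabla f(x_k)\|\le mr_k/2$. The exact gradient step contracts the distance to $x^\star$ by $1-1/\kappa$, and the error adds at most $r_k/(2\kappa)$. ∎

The next result relates the gains to the message lengths. We set $\gamma_{k_0-1}=0$.

**Theorem 2 (Local bound).** *Suppose that the gains are nondecreasing and that $L_2r_k\le\eta_k$ for all $k\ge k_0$. Then, for all $k\ge k_0$,*
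$$\|x_k-x^\star\|\le r_k,\qquad B_k\le(D+d)\gamma_k-D\gamma_{k-1}+(D+d)\lambda. \tag{1}$$

*Proof.* Let $H^\star=\nabla^2f(x^\star)$. We prove by induction the distance bound together with $\|H_k-H^\star\|\le3\eta_k$.

Assume $\|x_k-x^\star\|\le r_k$, so that $\|\nabla^2f(x_k)-H^\star\|\le\eta_k$. By Lemma 1, the errors of $b_{jl}$ and $c_j$ are at most $\eta_k/d$ and $\eta_kr_k/(6d^2)$. Hence $|c_j|\le2L_1r_k$ and $|b_{jl}|\le2L_1$. For $k>k_0$ we also have
$$|b_{jl}-(H_{k-1})_{jl}|\le2\eta_k+3\eta_{k-1}\le5\eta_{k-1}.$$
So Lemma 2 applies to every call. A gradient entry costs at most $\gamma_k+\lambda$ bits and a Hessian entry at most $\gamma_k-\gamma_{k-1}+\lambda$ bits. This gives the bound on $B_k$.

Adding the quantization errors, we get
$$\|g_k-\nabla f(x_k)\|\le\eta_kr_k,\qquad\|H_k-\nabla^2f(x_k)\|\le\tfrac32\eta_k .$$
Thus $\|H_k-H^\star\|\le3\eta_k$ and $H_k\succeq\frac{13}{16}mI_d$.

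Write $\nabla f(x_k)=\bar H(x_k-x^\star)$, where $\bar H$ is the mean Hessian on the segment from $x^\star$ to $x_k$. Since $\|\bar H-H^\star\|\le\eta_k$,
$$\|x_{k+1}-x^\star\|=\big\|H_k^{-1}\big[(H_k-\bar H)(x_k-x^\star)+\nabla f(x_k)-g_k\big]\big\|\le\frac{16}{13m}\,5\eta_kr_k\le r_{k+1}.\qquad∎$$

**Theorem 3 (Convergence of any order up to two).** *Let $L_2>0$ and $1<\rho\le2$. Let $k_0$ be the first index with $32L_2r_{k_0}\le m$. Put $\theta=\log\frac m{16L_2r_{k_0}}\ge1$ and $\gamma_{k_0+t}=\theta(\rho-1)\rho^t$. Then*
$$\|x_{k_0+t}-x^\star\|\le\frac m{16L_2}\,2^{-\theta\rho^t}\quad(t\ge0),\qquad B_{k_0+t}\le W(\rho)\,\theta\rho^t+(D+d)\lambda\quad(t\ge1).$$
*In particular, Algorithm 1 is a $(P,W(\rho))$-protocol of order $\rho$, with $p=1$. For $\rho=2$ its error bounds satisfy $r_{k+1}=(16L_2/m)\,r_k^2$ for $k\ge k_0$.*

*Proof.* Summing the gains gives $L_2r_{k_0+t}=\frac m{16}2^{-\theta\rho^t}$. This is at most $\eta_{k_0+t}$ because $\rho-1\le1$, so Theorem 2 applies. For $k=k_0+t$ with $t\ge1$,
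$$(D+d)\gamma_k-D\gamma_{k-1}=(\rho-1)(D+d-D/\rho)\,\theta\rho^t=W(\rho)\,\theta\rho^t .$$
Finally, $a_k=\log(r_1/r_k)$ differs from $\theta\rho^t$ by a constant. ∎

## VI. Lower Bounds

In this section $n\ge2$, $\kappa\ge2$ and $L_2>0$. After translating and rescaling, we may assume $x_1=0$, $r_1=1$, $m=3/4$ and $L_1\ge3/2$. In Subsections A to C, the constants in $O(\cdot)$ are absolute.

### A. Two entropy inequalities

The first inequality says that independent vectors of large entropy span a large volume. It is an entropy counterpart of determinant estimates such as those of Gressman [17].

**Lemma 3 (Determinants).** *Let $v_1,\dots,v_d\in[-2,2]^d$ be conditionally independent given $V$, with $h(v_l\mid V)\ge X>-\infty$ for all $l$. Then*
$$\mathbb E\log|\det[v_1\cdots v_d]|\ge X-3d\log(4|X|+8).$$

*Proof.* Let $s=1/(|X|+2)$. For every real $c$ we have $\int_{-2}^2|t-c|^{s-1}dt\le4/s$. By Gibbs' inequality, any random $\xi\in[-2,2]$ with a density satisfies
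$$(1-s)\,\mathbb E\log|\xi-c|\ge h(\xi)-\log(4/s). \tag{2}$$

Let $v_{l,i}$ be coordinate $i$ of $v_l$. Let $\Delta_i$ be the leading $i\times i$ minor, with $\Delta_0=1$. If $\Delta_{i-1}\neq0$, then $\Delta_i=\Delta_{i-1}(v_{i,i}-c_i)$, where $c_i$ depends only on the other columns and on $v_{i,<i}$. By induction, all these minors are nonzero almost surely. Applying (2) conditionally and summing over $i$ gives
$$(1-s)\,\mathbb E\log|\Delta_d|\ge\sum_ih(v_{i,i}\mid v_{i,<i},V)-d\log(4/s).$$
Average this over the $d$ cyclic shifts of the columns. By the chain rule, the sum becomes $\frac1d\sum_lh(v_l\mid V)\ge X$. Now divide by $1-s\ge1/2$ and use $X/(1-s)\ge X-1$. ∎

The second inequality is a probabilistic form of the elementary bilinear Kakeya estimate: two transversal planes of complementary dimensions meet in one point.

For $M\in\mathbb R^{d\times j}$ of rank $j$, a *plane measure with normals $M$* is a measure $\delta(M^Ty-c)\,dy$. That is, it is Lebesgue measure on the plane $\{M^Ty=c\}$ divided by $\det(M^TM)^{1/2}$.

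**Lemma 4 (Complementary planes).** *Let $y\in\mathbb R^d$ have density $\varphi$, and let $S,S'$ be conditionally independent given $y$. Suppose that:*

- *given $S$, $y$ has density $\varphi_S$ with respect to a plane measure $\sigma_S$ with normals $M=M(S)\in\mathbb R^{d\times j}$;*
- *given $S'$, $y$ has density $\varphi_{S'}$ with respect to a plane measure $\sigma_{S'}$ with normals $M'=M'(S')\in\mathbb R^{d\times(d-j)}$.*

*Then*
$$\mathbb E\,\frac{\varphi(y)\,|\det[M\ M']|}{\varphi_S(y)\,\varphi_{S'}(y)}\le1 .$$

*Proof.* The continuous function $|\det[M\ M']|$ is an increasing limit of finite sums $\sum_l\theta_l\mathbf 1_{E_l}(M)\mathbf 1_{E'_l}(M')$ with $\theta_l\ge0$. By monotone convergence, it suffices to prove the claim with the determinant replaced by one such sum. Put
$$F_l(y)=\varphi(y)\,\mathbb E\big[\mathbf 1_{E_l}(M)/\varphi_S(y)\bigm|y\big],$$
and define $F_l'$ likewise. By conditional independence, the quantity to be bounded is $\sum_l\theta_l\int F_lF_l'$. For every function $\psi\ge0$,
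$$\int\psi F_l=\mathbb E\,\frac{\mathbf 1_{E_l}(M)\,\psi(y)}{\varphi_S(y)}\le\mathbb E\Big[\mathbf 1_{E_l}(M)\int\psi\,d\sigma_S\Big], \tag{3}$$
and the same holds for $F'_l$.

Let $\chi_t$ be the uniform density on the centered ball of radius $t$. Lebesgue's differentiation theorem, applied to truncations, gives $F'_l\le\liminf_{t\to0}\chi_t*F'_l$ almost everywhere. By Fatou's lemma and (3),
$$\sum_l\theta_l\int F_lF'_l\le\liminf_{t\to0}\ \tilde{\mathbb E}\Big[|\det[M\ M']|\iint\chi_t(y-y')\,\sigma_S(dy)\,\sigma_{S'}(dy')\Big].$$
Here $\tilde{\mathbb E}$ draws $S$ and $S'$ independently, and $0\cdot\infty=0$. When the determinant is nonzero, the change of coordinates $y\mapsto[M\ M']^Ty$ shows that the double integral equals $1/|\det[M\ M']|$. So the right side is at most 1. ∎

### B. Entropy of the minimizer

Let $\Theta\subset\mathbb R^{D+d}$ be the box of pairs $(A,u)$, with $A$ symmetric, in which all entries of $A-I_d$ and of $u$ lie in $[-\frac1{4d},\frac1{4d}]$. Its volume is $|\Theta|=(2d)^{-(D+d)}$. For $\alpha=(A,u)$ and $\beta=(G,v)$ in $\Theta$, take
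$$f_1(x)=\tfrac n2\big(\tfrac12x^TAx-u^Tx\big),\qquad f_2(x)=\tfrac n2\big(\tfrac12x^TGx-v^Tx\big),\qquad f_i=0\quad(i>2). \tag{4}$$
We have $\frac32I_d\preceq A+G\preceq\frac52I_d$. The minimizer $y(\alpha,\beta)=(A+G)^{-1}(u+v)$ has norm at most $1/3$, so Assumption 1 holds.

For fixed $\alpha$, the map $(G,v)\mapsto(G,y)$ has Jacobian $1/\det(A+G)\ge2^{-2d}$. Also $h(G)\le-D\log(2d)$. Hence, if $(\alpha,\beta)$ is uniform on a subset of $\Theta^2$ of positive volume,
$$h(\beta\mid\alpha)+D\log(2d)-2d\le h(y\mid\alpha)\le0, \tag{5}$$
and the same holds with $\alpha$ and $\beta$ exchanged.

The next lemma is the main step. If client 1 is uncertain about the minimizer and has revealed little about its loss, then client 2 is also uncertain about the minimizer.

**Lemma 5 (Transfer of uncertainty).** *Let $(\alpha,\beta)$ be uniform on a subset of $\Theta^2$ of volume $2^{-K}$, and let $y=y(\alpha,\beta)$. Then*
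$$(d+3)\,h(y\mid\beta)\ge(d+1)\,h(y\mid\alpha)+2h(\alpha)-2(d+1)I(\alpha;\beta)-O(d^2\log K).$$

*Proof.* Write $X=h(y\mid\alpha)$ and $Y=h(y\mid\beta)$. We have $K\ge4d$ and $h(\beta\mid\alpha)\ge-K$. So (5) gives $|X|\le2K$, and likewise $|Y|\le 2K$.

*Step 1: $d+1$ minimizers determine $\alpha$.* Draw $\alpha$, and then draw $\beta_i=(G_i,v_i)$ for $0\le i\le d$ independently from the law of $\beta$ given $\alpha$. Put
$$y_i=y(\alpha,\beta_i),\qquad z_i=y_i-y_0,\qquad Z=[z_1\cdots z_d].$$
Lemma 3 with $V=(\alpha,\beta_0)$ gives
$$\mathbb E\log|\det Z|\ge X-O(d\log K). \tag{6}$$
Since the $\beta_i$ are conditionally independent, $I(\alpha;\beta_0,\dots,\beta_d)\le(d+1)I(\alpha;\beta)$. That is,
$$h(\alpha\mid\beta_0,\dots,\beta_d)\ge h(\alpha)-(d+1)I(\alpha;\beta). \tag{7}$$

Fix $\beta_0,\dots,\beta_d$, and define $\zeta_i=(v_i-G_iy_i)-(v_0-G_0y_0)$. The optimality conditions $Ay_i-u=v_i-G_iy_i$ give $\zeta_i=Az_i$. So $y_0,\dots,y_d$ determine $\alpha$ when $\det Z\ne0$. The symmetry of $A$ gives the constraints
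$$\omega_{ji}:=z_j^T\zeta_i-z_i^T\zeta_j=0\qquad(1\le j<i\le d).$$
For fixed $y_0,\dots,y_{i-1}$, these are $i-1$ affine equations in $y_i$. Up to sign, their normals are
$$G_iz_j+\zeta_j=(A+G_i)z_j\qquad(1\le j<i). \tag{8}$$
Let $\sigma_i$ be the corresponding plane measure. It depends only on $\beta_0,\dots,\beta_i$ and $y_0,\dots,y_{i-1}$. The measures $\sigma_0$ and $\sigma_1$ are Lebesgue measure.

*Step 2: change of variables.* For the moment, allow $A$ to be nonsymmetric. The map $(A,u)\mapsto(y_0,\dots,y_d)$ is injective where $\det Z\neq0$, and its differential is
$$dy_i=(A+G_i)^{-1}(du-dA\,y_i).$$
Computing row by row, its Jacobian is $|\det Z|^d/\prod_{i=0}^d|\det(A+G_i)|$.

Moreover, $\omega_{ji}=(Z^T(A-A^T)Z)_{ji}$, and congruence by $Z$ has determinant $(\det Z)^{d-1}$ on skew-symmetric matrices. Restricting to symmetric $A$ by the coarea formula, we obtain
$$\sigma_0(dy_0)\cdots\sigma_d(dy_d)=\prod_{j<i}\delta(\omega_{ji})\,dy_0\cdots dy_d=\frac{|\det Z|}{\prod_i\det(A+G_i)}\,d\alpha. \tag{9}$$

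It follows that, given $\beta_0,\dots,\beta_i$ and $y_0,\dots,y_{i-1}$, the point $y_i$ has a density with respect to $\sigma_i$. Let $t_i$ be the expectation of minus the logarithm of this density. By (8) and Hadamard's inequality, the $\sigma_i$-measure of the unit ball is $O(1/|\det Z|)$. So by (6), each $t_i$ is well defined and less than $+\infty$.

Apply the chain rule to (9), conditionally on all the $\beta_i$. Dropping the conditioning on $\beta_{i+1},\dots,\beta_d$ can only increase term $i$. With (6), (7) and $\log\det(A+G_i)\le2d$, this gives
$$\sum_{i=0}^dt_i\ge h(\alpha)-(d+1)I(\alpha;\beta)+X-O(d^2\log K). \tag{10}$$
In particular, all $t_i$ are finite. Also $t_0,t_1\le Y$.

*Step 3: pairing complementary codimensions.* We claim that
$$t_{j+1}+t_{d-j+1}\le Y-X+O(d\log K)\qquad(1\le j\le d-1). \tag{11}$$
Draw $\alpha$, and then draw $\beta=(G,v)$ and $\beta_0,\dots,\beta_j$ independently from their conditional law. Put
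$$y=y(\alpha,\beta),\qquad\Omega=(\beta,\beta_0,y_0),\qquad S=(\beta_l,y_l)_{1\le l\le j}.$$
With fresh randomness, draw $\alpha'=(A',u')$ from the law of $\alpha$ given $(\Omega,y)$. Then draw $\beta'_1,\dots,\beta'_{d-j}$ independently from the law of $\beta$ given $\alpha=\alpha'$. Put $y'_l=y(\alpha',\beta'_l)$ and $S'=(\beta'_l,y'_l)_{1\le l\le d-j}$.

The triples $(\alpha',\Omega,y)$ and $(\alpha,\Omega,y)$ have the same law. Therefore the entropies of $y$ given $(\Omega,S)$ and given $(\Omega,S')$, relative to the respective plane measures, are $t_{j+1}$ and $t_{d-j+1}$. By (8), the normals $M$ and $M'$ have columns
$$(A+G)(y_l-y_0)\qquad\text{and}\qquad(A'+G)(y'_l-y_0).$$
Furthermore, $S$ and $S'$ are independent given $(\Omega,y)$. Lemma 4, applied given $\Omega$, and Jensen's inequality yield
$$t_{j+1}+t_{d-j+1}\le h(y\mid\Omega)-\mathbb E\log|\det[M\ M']|.$$
Here $h(y\mid\Omega)\le Y$. Given $V=(\alpha,\alpha',\beta,\beta_0)$, the $d$ columns are independent and have norm below 2. Each has conditional entropy at least $X$, because $\det(A+G)$ and $\det(A'+G)$ are at least 1. Lemma 3 now proves (11).

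Summing (11) over $j$ counts each of $t_2,\dots,t_d$ twice. Hence
$$\sum_{i=0}^dt_i\le2Y+\frac{d-1}2(Y-X)+O(d^2\log K).$$
Comparing with (10) proves the lemma. ∎

### C. Communication

We apply Lemma 5 round by round. As in pointer-chasing arguments [18], we track each client's uncertainty in turn. The clients may know their own losses completely.

**Theorem 4 (Accuracy after $R$ rounds).** *Suppose that a protocol achieves $\|x_{R+1}-x^\star\|\le2^{-a}$ with probability at least $p$ on every instance (4). Let $C_k=B_1+\dots+B_k$, $\ell=\log(1/p)$ and $\Lambda=\log(1+d+C_R+\ell)$. Then*
$$a\le\frac1d\sum_{k=1}^R\big(1-q^{R+1-k}\big)B_k+O(d\Lambda+\ell). \tag{12}$$

*Proof.* Fix the randomness so that the set $\mathcal S\subset\Theta^2$ on which the protocol succeeds has volume at least $p|\Theta|^2$. Let $(\alpha,\beta)$ be uniform on $\mathcal S$, and let $y=y(\alpha,\beta)$. Let $\Pi_k$ consist of the messages of clients 1 and 2 in the first $k$ rounds. It determines $x_{k+1}$ and the next broadcast. Define
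$$\bar a_k=-\tfrac1d\min\{h(y\mid\alpha,\Pi_k),\ h(y\mid\beta,\Pi_k)\}.$$

Both $h(\alpha\mid\beta)$ and $h(\beta\mid\alpha)$ are at least $\log|\Theta|-\ell$. So (5) gives $\bar a_0=O(\Lambda+\ell)$. Given $\Pi_R$, the point $y$ lies in a cube of side $2^{1-a}$. So $a\le\bar a_R+1$.

Fix $k$, and let $T$ consist of $\Pi_{k-1}$ and the message of client 1 in round $k$. Each message is a function of its sender's input and of $\Pi_{k-1}$, so
$$h(y\mid\alpha,T)=h(y\mid\alpha,\Pi_{k-1}),\qquad h(y\mid\beta,T)=h(y\mid\beta,\Pi_k). \tag{13}$$
The level sets of $T$ partition $\Theta^2$ into product sets $\mathcal R_T$. Given $T$, the input is uniform on $\mathcal S\cap\mathcal R_T$, whose volume we denote by $2^{-K_T}$. We need three estimates.

- Given $\beta$, the variable $T$ takes at most $2^{C_k}$ values. Hence
$$h(\alpha\mid T)\ge h(\alpha\mid\beta,T)\ge\log|\Theta|-\ell-C_k .$$
- Since $\mathcal R_T$ is a product set, Jensen's inequality gives
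$$I(\alpha;\beta\mid T)\le\mathbb E\log\frac{|\mathcal R_T|}{|\mathcal S\cap\mathcal R_T|}\le\log\frac{|\Theta|^2}{|\mathcal S|}\le\ell .$$
- Since $T$ takes at most $2^{2C_R}$ values, $\mathbb EK_T\le-\log|\mathcal S|+2C_R$. Hence $\mathbb E\log K_T=O(\Lambda)$.

Apply Lemma 5 for each value of $T$ and average. By (13),
$$(d+3)\,h(y\mid\beta,\Pi_k)\ge-d(d+1)\,\bar a_{k-1}-2C_k-O(d^2\Lambda+d\ell).$$
The same holds with the clients exchanged. Dividing by $d(d+3)=2(D+d)$, we get
$$\bar a_k\le q\,\bar a_{k-1}+\frac{C_k}{D+d}+O(\Lambda+\ell/d).$$
Unrolling this recursion and using $(1-q)(D+d)=d$ gives (12). ∎

**Remark 1.** The weights in (12) are exact. For quadratic objectives, Theorem 2 applies with $L_2=0$ and $k_0=1$. Take any nondecreasing budgets $B_k>(D+d)\lambda$, and define the gains by equality in (1). They are nondecreasing, and the accuracy after $R$ rounds is
$$\sum_{k=1}^R\gamma_k=\frac1d\sum_{k=1}^R\big(1-q^{R+1-k}\big)\big(B_k-(D+d)\lambda\big).$$

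### D. Function evaluations

We now allow unlimited communication. Perturbing a function by a polynomial that vanishes at the queries is a classical way to bound an order of convergence [19]. We use random perturbations on nested balls.

**Theorem 5 (Evaluation threshold).** *Every protocol with $N$ evaluations per client and round has order at most $2$. If $N<P$, it has order at most $\sqrt3$.*

*Proof.* Let $\nu=2$ if $N<P$, and $\nu=1$ otherwise. Fix $J\ge1$ and put $\varepsilon=\varepsilon_0/J$. The small constant $\varepsilon_0$ and the constants in $O(\cdot)$ depend only on $d,N,L_2,p$.

*The instance.* Let $\chi$ be a smooth function that equals 1 on the ball of radius $1/2$ and vanishes outside the unit ball. Start from $F_0(x)=\|x\|^2/2$, $z_0=0$ and $s_0=1/2$. For $0\le j<J$, draw
$$Q_j(y)=c+g^Ty+\tfrac12y^TEy,$$
with $E$ symmetric and the $P$ coefficients independent and uniform on $[-1,1]$. Put $t_j=\varepsilon s_j$ and
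$$F_{j+1}(x)=F_j(x)+\varepsilon s_j^3\,(\chi Q_j)\Big(\frac{x-z_j}{s_j}\Big),\qquad z_{j+1}=\arg\min F_{j+1},\qquad s_{j+1}=s_j(\varepsilon t_j)^\nu .$$
Each increment has second and third derivatives of size $O(\varepsilon)$. For small $\varepsilon_0$, all Hessians therefore lie between $\frac34I_d$ and $\frac54I_d$ and are $L_2$-Lipschitz.

Let $\mathcal B_j$ be the closed ball with center $z_j$ and radius $s_j$. Strong convexity gives $\|z_{j+1}-z_j\|=O(\varepsilon s_j^2)$, so $\mathcal B_{j+1}$ lies within distance $s_j/2$ of $z_j$. By induction, $F_j$ is quadratic on $\mathcal B_j$. Also $F_J=F_{j+1}$ outside $\mathcal B_{j+1}$. We give $nF_J$ to client 1 and zero to the others. Assumption 1 holds, with $x^\star=z_J$.

*One stage.* Consider a fictitious run in which rounds $\nu j+1,\dots,\nu(j+1)$, called stage $j$, are answered using $F_{j+1}$. The *points of round $k$* are the queries of client 1 in that round, together with $x_k$. We show that each point of stage $j$ lies in $\mathcal B_{j+1}$ with probability $O(\varepsilon)$.

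Condition on the randomness of the protocol and on $Q_0,\dots,Q_{j-1}$. Write $t=t_j$, let $H$ be the Hessian of $F_j$ on $\mathcal B_j$, and use the coordinates $y=(x-z_j)/s_j$. In these coordinates, $\mathcal B_{j+1}$ has radius $(\varepsilon t)^\nu$, and its center $y^\star$ solves
$$(H+tE)y^\star+tg=0 .$$
Thus $\|y^\star\|=O(t)$ and, given $E$, the point $y^\star$ has density $O(t^{-d})$. Consequently,
$$y^\star\text{ lies in any fixed slab of width }O(\varepsilon t)\text{ with probability }O(\varepsilon). \tag{14}$$
The points of the first round of the stage are fixed by the conditioning, so (14) proves the claim for them.

Now let $\nu=2$. Take the first-round queries that lie in the unit ball, or the origin if there are none. There are fewer than $P$ of them, so some nonzero quadratic $Q^\circ$ vanishes on all of them. It is not constant, and we normalize its coefficients by $\|g^\circ\|+\|E^\circ\|=1$. Then $|c^\circ|\le1$.

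The first-round answers are constant along each line $\{Q+\tau Q^\circ:\tau\in\mathbb R\}$ of coefficients. Hence so is each second-round point $\hat y$. If $\|\hat y-y^\star\|\le\varepsilon^2t^2$, then
$$\|(H+tE)\hat y+tg\|\le2\varepsilon^2t^2. \tag{15}$$
Along a line, the vector in (15) is affine in $\tau$, with slope $t(E^\circ\hat y+g^\circ)$. There are two cases.

- On lines with $\|E^\circ\hat y+g^\circ\|\ge\varepsilon t$, inequality (15) confines $\tau$ to an interval of length $4\varepsilon$. By Fubini's theorem, these lines contribute probability $O(\varepsilon)$.
- On the other lines, $\|\hat y-y^\star\|\le\varepsilon^2t^2$ implies $\|E^\circ y^\star+g^\circ\|\le2\varepsilon t$. Since $\|y^\star\|=O(\varepsilon)$, this forces $\|g^\circ\|\le1/2\le\|E^\circ\|$. It therefore places $y^\star$ in a slab of width $8\varepsilon t$ determined by $Q^\circ$. By (14), this has probability $O(\varepsilon)$.

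*Conclusion.* By a union bound, except with probability $O(J\varepsilon)<p$, no point of any stage $j$ lies in $\mathcal B_{j+1}$. In that case the fictitious run coincides with the true run on $F_J$, and $\|x_k-x^\star\|>s_J$ for all $k\le\nu J$. Averaging over the instance shows that $a_k\le\log(1/s_J)$ for these $k$.

Since $s_{j+1}=\varepsilon^{2\nu}s_j^{\nu+1}$, we have $\log(1/s_J)=O((\nu+1)^J\log(2J))$. Taking $J=\lceil k/\nu\rceil$ bounds the order by $(\nu+1)^{1/\nu}$. ∎

### E. The optimal order

**Theorem 6 (Main result).** *Let $d\ge1$, $n\ge2$, $\kappa\ge2$, $L_2>0$ and $w>0$. Let $\rho_w>1$ solve $W(\rho_w)=w$.*

- *If $N\ge P$, the largest order of an $(N,w)$-protocol is exactly $\min\{2,\rho_w\}$, and Algorithm 1 attains it.*
- *If $N<P$, every $(N,w)$-protocol has order at most $\min\{\sqrt3,\rho_w\}$.*

*In particular, quadratic convergence is possible if and only if*
$$N\ge\frac{(d+1)(d+2)}2\qquad\text{and}\qquad w\ge\frac{d(d+5)}4 .$$

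*Proof.* In view of Theorems 3 and 5, it remains to bound the order by $\rho_w$. Fix $\rho>\rho_w$, and choose $\tau>0$ so that
$$\vartheta:=\frac w{W(\rho)}+\frac{\tau w}{\rho-1}<1 .$$
The error term in (12) is at most $\tau C_R+c$, where $c$ does not depend on $R$. Therefore
$$a_{R+1}\le\sum_{k=1}^R\Big(\frac{1-q^{R+1-k}}d+\tau\Big)(wa_k+\bar B)+c .$$
Summing two geometric series gives
$$\frac1d\sum_{i\ge1}(1-q^i)\rho^{-i}=\frac{\rho(1-q)}{d(\rho-1)(\rho-q)}=\frac1{W(\rho)} .$$
So if $a_k\le M\rho^k$ for all $k\le R$, then $a_{R+1}\le\vartheta M\rho^{R+1}+(1+\tau)\bar BR+c$. For $M$ large enough, independently of $R$, this is at most $M\rho^{R+1}$. By induction, $a_k\le M\rho^k$ for all $k$. Letting $\rho\downarrow\rho_w$ completes the proof. ∎

**Remark 2.** Theorem 6 concerns high accuracy. The overhead of $(D+d)\lambda$ bits per round in Algorithm 1 does not affect the order, but it can dominate at moderate accuracy. The evaluation threshold assumes that the queries of a round form one batch. The communication bound does not need this assumption.

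## VII. Conclusions

Quadratic convergence in zeroth-order federated learning costs exactly $(d+1)(d+2)/2$ evaluations and $d(d+5)/4$ words per client and round. A deterministic method meets both bounds and converges globally to the exact minimizer. With fewer words, the same method attains the optimal order in every dimension. We have not determined the exact optimal order in general when $N<P$, and the analysis assumes exact function values.
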